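# MULTIPLE SEARCH DIRECTION CONJUGATE GRADIENT METHOD: AN IMPROVED CONVERGENCE RATE AND WORST-CASE EXAMPLES

Claude

*Autonomous unpublished manuscript*

In this article, we improve the steepest descent estimate of Gu, Liu, Mo and Chi for the MSD-CG method. For symmetric positive definite (SPD) systems with condition number at most $\kappa$, in exact arithmetic and with nonzero search directions, we replace their factor $(\kappa-1)/(\kappa+1)$ by $(\kappa-1)/\sqrt{\kappa^2+2\sqrt5\kappa+1}$ after the first step. Allowing a prefactor 5, we obtain a rate $\rho_*(\kappa)=1-\gamma/\kappa+o(1/\kappa)$, where $\gamma\approx3.4087$. For five or more subdomains, the constant $\gamma$ is the best possible, so the method does not have the $\sqrt\kappa$ rate of CG. For five or more subdomains with arbitrary fixed SPD preconditioners applied to the residual, $\rho_*(\kappa)$ is the exact worst-case asymptotic rate for every $\kappa>1$.

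*Keywords*: Linear systems; Conjugate gradient-type method; Domain decomposition; Worst-case convergence rate

*AMS Subject Classification*: 65F10

*C.R. Category*: G1.3

## 1 SOME ESTIMATES

Gu, Liu, Mo and Chi introduced the MSD-CG method in Ref. [8] and analysed it in Ref. [9]. In this section, we recall the method and prepare the estimates on which our theorems rest. We mostly keep their notation, and arithmetic is exact throughout.

Consider $Ax=b$ with solution $x^*$, and put $e^k=x^*-x^k$ and $r^k=Ae^k$. Partition $\{1,\dots,n\}$ into $L$ subdomains with coordinate projections $T_1,\dots,T_L$. Starting from $p^0=M^{-1}r^0$, the method forms $P_k=[T_1p^k,\dots,T_Lp^k]$ and $C_k=P_k^{\mathrm T}AP_k$, and sets

$$
\begin{aligned}
x^{k+1}&=x^k+P_k\alpha^k,& C_k\alpha^k&=P_k^{\mathrm T}r^k,\\
p^{k+1}&=M^{-1}r^{k+1}+P_k\beta^k,& C_k\beta^k&=-P_k^{\mathrm T}AM^{-1}r^{k+1}.
\end{aligned}\tag{1}
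$$

Here $M$ is a fixed preconditioner, and $M=I$ gives the original method. With $\mathbb P_k=\mathrm{Range}(P_k)$, step (1) is characterized by

$$
e^k-e^{k+1}\in\mathbb P_k,\qquad p^{k+1}-M^{-1}Ae^{k+1}\in\mathbb P_k,\qquad e^{k+1},\,p^{k+1}\perp_A\mathbb P_k.\tag{2}
$$

*Basic assumption* $A$ and $M$ are SPD, $\kappa>1$ is an upper bound for $\kappa(M^{-1}A)=\lambda_{\max}(M^{-1}A)/\lambda_{\min}(M^{-1}A)$, and $T_lp^k\ne0$ for all $l$ at each step performed.

Denote $q=(\kappa-1)/(\kappa+1)$. The main estimate of Ref. [9], Theorem 2.2 there, is

$$\|e^{k+1}\|_A\le q^{k+1}\|e^0\|_A\qquad(M=I).\tag{3}$$

To our knowledge, no better rate has been published for this method. Grigori, Moufawad and Nataf [7] recover the CG rate with a different method, which orthogonalizes against all earlier directions and must store them. Truncated methods with several directions are studied in Refs. [1, 12]. When the preconditioner varies between steps, Knyazev and Lashuk [10] show that the steepest descent rate cannot be improved even for CG with full orthogonalization.

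We use a quadratic Lyapunov function for the upper bounds and Gram matrices for the lower bounds. These general ideas come from performance estimation [5, 15].

Choose $\omega>0$ such that the $A$-selfadjoint matrix $G=I-\omega M^{-1}A$ satisfies $\|G\|_A\le q$. The error that a line search along $p^k$ alone would leave is

$$f^k=e^k-\frac{(e^k,p^k)_A}{\|p^k\|_A^2}\,p^k.$$

LEMMA 1.1 *Under the basic assumption, $f^k-e^{k+1}\in\mathbb P_k$, $f^{k+1}\perp_A\mathbb P_k$, and*

$$(e^k,f^k)_A=(Ge^k,f^k)_A=\|f^k\|_A^2,\tag{4}$$

$$\|e^{k+1}\|_A\le\|f^k\|_A\le q\|e^k\|_A.\tag{5}$$

*Proof* The first two assertions follow from Eq. (2) and $p^k\in\mathbb P_k$. Put $\mathbb P_{-1}=\{0\}$. The vector $f^k$ is $A$-orthogonal to $p^k$ and to $\mathbb P_{k-1}$, hence to $M^{-1}Ae^k$. This gives Eq. (4), and the Cauchy–Schwarz inequality gives $\|f^k\|_A\le q\|e^k\|_A$. Finally, $e^{k+1}\perp_A f^k-e^{k+1}$. ■

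*Remark* The argument for Eq. (3) in Ref. [9] uses $r^k\in\mathbb P_k$, which generally fails for $k\ge1$. Equation (5) proves Eq. (3) without it.

The next lemma couples two consecutive steps.

LEMMA 1.2 *Suppose the basic assumption holds. Let $c,m,\lambda,\mu>0$ and $t,\delta\in(-1,1)$ satisfy $\lambda\mu(1-\delta^2)=1$ and*

$$\lambda[1+t^2+2\delta mt(c+t)]+\mu[1+t^2-2\delta m(1-ct)]=0,\tag{6}$$

$$q\lambda[1+2ct+t^2+\delta m(c+t)^2]+q\mu[1-2ct+t^2-\delta m(1-ct)^2]-2c(1-t^2)=0.\tag{7}$$

*Put $\rho=cm$, $u_k=\rho^{-k}e^k$, $w_k=c^{-1}\rho^{-k}f^k$, $\xi_k=u_k+tw_k$ and $\eta_k=w_k-tu_k$. Then*

$$\Phi_k=q\left(\lambda\|\xi_k\|_A^2+\mu\|\eta_k\|_A^2\right)-2(\xi_k,G\eta_k)_A$$

*is nonincreasing in $k$.*

*Proof* We omit the subscript $A$. Let $\xi'=w_{k+1}+tu_{k+1}$ and $\eta'=u_{k+1}-tw_{k+1}$. The numbers $\lambda(1\pm\delta)$ and $\mu(1\mp\delta)$ are reciprocal, so

$$
\begin{aligned}
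2(\xi_k,G\eta_k)+2(\xi',G\eta')&=\sum_\pm(\xi_k\pm\xi',G(\eta_k\pm\eta'))\\
&\le\frac q2\sum_\pm\left[\lambda(1\pm\delta)\|\xi_k\pm\xi'\|^2+\mu(1\mp\delta)\|\eta_k\pm\eta'\|^2\right].
\end{aligned}
$$

Expanding the squares, we obtain

$$
\begin{aligned}
\Phi_{k+1}-\Phi_k\le{}&q\lambda\left[\|\xi_{k+1}\|^2+\|\xi'\|^2+2\delta(\xi_k,\xi')\right]\\
&+q\mu\left[\|\eta_{k+1}\|^2+\|\eta'\|^2-2\delta(\eta_k,\eta')\right]\\
&-2\left[(\xi_{k+1},G\eta_{k+1})+(\xi',G\eta')\right].
\end{aligned}\tag{8}
$$

Denote $U=\|u_{k+1}\|^2$ and $W=\|w_{k+1}\|^2$. By Eq. (4), $(u_{k+1},w_{k+1})=(u_{k+1},Gw_{k+1})=cW$. Hence the last bracket in Eq. (8) is $2c(1-t^2)W$, and

$$
\begin{aligned}
\|\xi_{k+1}\|^2+\|\xi'\|^2&=(1+t^2)(U+W)+4ctW,\\
\|\eta_{k+1}\|^2+\|\eta'\|^2&=(1+t^2)(U+W)-4ctW.
\end{aligned}
$$

Modulo $\mathbb P_k$, we have $u_k\equiv cm\,u_{k+1}$ and $w_k\equiv m\,u_{k+1}$. Since $\xi',\eta'\perp\mathbb P_k$,

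$$(\xi_k,\xi')=m(c+t)(tU+cW),\qquad(\eta_k,\eta')=m(1-ct)(U-ctW).$$

Thus the right side of Eq. (8) is linear in $U$ and $W$. The coefficient of $U$ is $q$ times the left side of Eq. (6). The sum of the two coefficients is twice the left side of Eq. (7). Both coefficients therefore vanish. ■

We now define the rate $\rho_*$. For $c,m\in[0,1]$ and $|t|\le1$, put $s=\sqrt{1-c^2}$ and

$$X_\pm=s^2+(1\pm m)(c+t)^2,\qquad Y_\pm=t^2s^2+(1\pm m)(1-ct)^2,$$

$$F(c,m,t)=q\left(\sqrt{X_+Y_+}+\sqrt{X_-Y_-}\right)-2c(1-t^2).$$

Call $(c,m)$ *admissible* if $F(c,m,t)\ge0$ for all $t\in[-1,1]$. The admissible pairs form a nonempty compact set, and we define

$$\rho_*(\kappa)=\max\{cm:(c,m)\text{ is admissible}\}.\tag{9}$$

For $|t|<1$, the variable $\zeta=t/(1-t^2)$ ranges over $\mathbb R$. Lagrange's identity gives

$$X_\pm Y_\pm=[(1\pm m)c(1-t^2)\pm mts^2]^2+(1\pm m)s^2(1+t^2)^2.$$

Consequently,

$$
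\begin{gathered}
F=(1-t^2)(q\psi(\zeta)-2c),\qquad\psi=\sqrt{h_+}+\sqrt{h_-},\\
h_\pm=[(1\pm m)c\pm ms^2\zeta]^2+(1\pm m)s^2(1+4\zeta^2).
\end{gathered}\tag{10}
$$

LEMMA 1.3 *Let $\kappa>1$ and let $(c,m)$ attain the maximum in Eq. (9).*

(i) *We have $q/\sqrt{2-q^2}<\rho_*<1$ and $0<c,m<1$.*

(ii) *The function $F(c,m,\cdot)$ has a zero $t\in(-1,0)$. For this $t$, the conditions of Lemma 1.2 hold with some $\lambda,\mu>0$ and $\delta\in(\sqrt2-1,1)$.*

(iii) *$\rho_*(\kappa_0)\to\rho_*(\kappa)$ as $\kappa_0\uparrow\kappa$.*

*Proof* (i) The triangle inequality in the plane gives $\psi^2\ge4c^2+2s^2(1+\sqrt{1-m^2})$ for any pair. So for $0\le y\le1$, the pair defined by

$$m^2=1-y^2,\qquad c^{-2}=1+\frac{2(q^{-2}-1)}{1+y}$$

is admissible. At $y=0$, its product equals $q/\sqrt{2-q^2}$ and has a positive derivative. This proves the lower bound. An admissible pair with $m=1$ has $c\le q/\sqrt{2-q^2}$, because $F(c,1,0)=q\sqrt{2+2c^2}-2c$. No pair with $c=1$ is admissible, because $F(1,m,0)=2q-2$.

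(ii) Let $g=\min_{|t|\le1}F$. In the open unit square, $g\le0$ along the curve $cm=\rho_*$, for otherwise $m$ could be increased. At our pair, therefore, $g=0$ and $g$ is maximal along this curve.

Each $h_\pm$ is a positive quadratic in $\zeta$, so $\psi$ is strictly convex. Moreover,

$$\psi'(0)=ms^2\left[\left(1+\frac{s^2}{(1+m)c^2}\right)^{-1/2}-\left(1+\frac{s^2}{(1-m)c^2}\right)^{-1/2}\right]>0.$$

As $F(c,m,\pm1)>0$, the function $F(c,m,\cdot)$ has exactly one zero $t$, and $-1<t<0$. By Danskin's theorem [4], the minimum of a $C^1$ function over a fixed compact interval is differentiable in the parameters wherever the minimizer is unique. Thus $g$ is differentiable at our pair.

Define $\lambda,\delta$ by $\lambda(1\pm\delta)=\sqrt{Y_\pm/X_\pm}$, and put $\mu=1/(\lambda(1-\delta^2))$. Keep $t,\lambda,\mu,\delta$ fixed, and regard the left side of Eq. (7) as a function of $(c,m)$:

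$$Q=\frac q2\sum_\pm[\lambda(1\pm\delta)X_\pm+\mu(1\mp\delta)Y_\pm]-2c(1-t^2).$$

Then $Q\ge F\ge g$, with equality at our pair. Hence $Q=0$ and $\nabla Q=\nabla g$ there. The first equality is Eq. (7). Maximality along the curve gives $c\,\partial_cQ=m\,\partial_mQ$. Differentiation shows that $Q-c\,\partial_cQ+m\,\partial_mQ$ is $q$ times the left side of Eq. (6), so Eq. (6) holds.

Since $|c+t|<1$, the first bracket in Eq. (6) is positive. The second is then negative, and

$$\delta>\frac{1+t^2}{2(1+|t|)}\ge\sqrt2-1.$$

(iii) We have

$$(1-ct)^2X_\pm-(c+t)^2Y_\pm=s^2[(1-ct)^2-t^2(c+t)^2]>0.$$

Since $\lambda/\mu=\sqrt{Y_+Y_-/(X_+X_-)}$, it follows that

$$\partial_mg=q\delta[\lambda(c+t)^2-\mu(1-ct)^2]<0.$$

An arbitrarily small decrease of $m$ thus makes $g$ positive, and the new pair remains admissible when $\kappa$ decreases slightly. As $\rho_*$ is nondecreasing, (iii) follows. ■

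## 2 CONVERGENCE OF THE MSD-CG METHOD

In this section, we give two convergence theorems, valid for any number of subdomains. The first is explicit and strictly improves Eq. (3) for every $k\ge1$. The second gives the rate $\rho_*$.

THEOREM 2.1 *Under the basic assumption, for $k\ge0$,*

$$\|e^{k+1}\|_A\le\frac{\kappa-1}{\kappa+1}\left(\frac{\kappa-1}{\sqrt{\kappa^2+2\sqrt5\,\kappa+1}}\right)^k\|e^0\|_A.\tag{11}$$

*Proof* Let $\phi=(\sqrt5-1)/2$, so that $\phi^2=1-\phi$ and $\phi^3=2\phi-1$. The number $\rho$ in parentheses satisfies $\rho^{-2}=(q^{-2}-\phi^2)/\phi$. Take

$$t=0,\quad c^{-2}=2\phi q^{-2}-\phi^3,\quad m=\frac\rho c,\quad\delta=\frac\phi m,\quad\lambda=\frac{\phi q}c,\quad\mu=\frac q{\phi^2c}.$$

Then $1-\delta^2=\phi c^2/q^2=1/(\lambda\mu)$. Equation (6) reads $\lambda=\phi^3\mu$, and Eq. (7) reads $q^2(1+\phi+\phi^2c^2)=2c^2$. Both hold, so Lemma 1.2 applies. By Eq. (4),

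$$\rho^{2k}\Phi_k=a_1\|e^k\|_A^2+a_2\|f^k\|_A^2,\qquad a_1=q\lambda,\quad a_2=\frac{q\mu-2c}{c^2}.$$

Here $a_2>0$, because $q^2/c^2=2\phi-\phi^3q^2\ge1>2\phi^2$. Using Eq. (5) at both ends, we get

$$(a_1q^{-2}+a_2)\|f^k\|_A^2\le\rho^{2k}\Phi_k\le\rho^{2k}\Phi_0\le\rho^{2k}(a_1+a_2q^2)\|e^0\|_A^2.$$

Hence $\|e^{k+1}\|_A\le\|f^k\|_A\le q\rho^k\|e^0\|_A$. ■

THEOREM 2.2 *Under the basic assumption, for $k\ge0$,*

$$\|e^{k+1}\|_A\le5\,\rho_*(\kappa)^k\,\|e^0\|_A.\tag{12}$$

*Proof* Use the parameters of Lemma 1.3, and put $N_k=\lambda\|\xi_k\|_A^2+\mu\|\eta_k\|_A^2$. Since $\lambda\mu(1-\delta^2)=1$,

$$2|(\xi_k,G\eta_k)_A|\le q\sqrt{1-\delta^2}\,N_k.$$

Therefore $\Phi_k\le\Phi_0$ implies

$$N_k\le\frac{1+\sqrt{1-\delta^2}}{1-\sqrt{1-\delta^2}}N_0\le\frac4{\delta^2}N_0\le25N_0.$$

Since $e^k-f^k\perp_Af^k$,

$$\rho_*^{2k}N_k=b_1\|e^k-f^k\|_A^2+b_2c^{-2}\|f^k\|_A^2,$$

where $b_1=\lambda+\mu t^2$ and $b_2=\lambda(c+t)^2+\mu(1-ct)^2$. Adding the left side of Eq. (6) to $b_2-b_1$ gives

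$$b_2-b_1=\lambda[(c+t)^2+t^2+2\delta mt(c+t)]+\mu[(1-ct)^2+1-2\delta m(1-ct)].$$

This is nonnegative because $0<\delta m<1$. Hence $N_0\le b_2c^{-2}\|e^0\|_A^2$, and $\|f^k\|_A^2\le25\rho_*^{2k}\|e^0\|_A^2$. Equation (5) finishes the proof. ■

To describe $\rho_*$ for large $\kappa$, let $v\approx0.67513$ be the positive root of

$$v^3+3v^2-v-1=0,\qquad\text{and put}\qquad\gamma=\frac2{2v^2+v-1}\approx3.4087.\tag{13}$$

THEOREM 2.3 *As $\kappa\to\infty$, we have $\rho_*(\kappa)\le1-\gamma/\kappa+O(\kappa^{-2})$.*

*Proof* Let $j=1+v-1/v\approx0.194$, $J=1+j^2$ and $\Theta=4/\gamma$. Then

$$(1-j)v=1-v^2,\qquad(1+j)\Theta-2vJ=2(v^3+3v^2-v-1)=0.$$

Consider the following quadratic form in $(S,B)$:

$$[(\Theta-J+j)S+(\Theta+1)B]^2-(jS+B)^2-2JSB.$$

Its coefficient of $B^2$ is positive, and its determinant is

$$(1+j)^2\Theta^2+2J(1-j^2)\Theta-4J^2=4J^2[v^2+(1-j)v-1]=0.$$

So the form is nonnegative. As $\Theta-J+j>0$, we obtain for $S,B\ge0$

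$$\sqrt{(jS+B)^2+2JSB}+(J-j)S-B\le\Theta(S+B).\tag{14}$$

Take a maximizing pair in Eq. (9), and put $S=1-c^2$ and $B=2(1-m)$. By Lemma 1.3(i), both are $O(1/\kappa)$, and $S+B=2(1-\rho_*)+O(\kappa^{-2})$. At $\zeta=-j/2$, Eq. (10) gives

$$\sqrt{h_+}=2c+\tfrac12[(J-j)S-B]+O(\kappa^{-2}),\qquad\sqrt{h_-}\le\tfrac12\sqrt{(jS+B)^2+2JSB}.$$

By admissibility and Eq. (14),

$$\frac{4c}{\kappa-1}=2c(q^{-1}-1)\le\psi(-j/2)-2c\le\Theta(1-\rho_*)+O(\kappa^{-2}).$$

The left side is $4/\kappa+O(\kappa^{-2})$, and the result follows. ■

*Remark* Locally optimal CG eigensolvers have the asymptotic two-step bound $q^2/(2-q^2)$, due to Ovtchinnikov and refined by Shen and Liang (see Ref. [14]). Lemma 1.3(i) and Theorem 3.1 below show that this bound fails for method (1) with $L\ge5$ and general $M$.

## 3 SHARPNESS FOR THE PRECONDITIONED MSD-CG METHOD

Call $(e^k,p^k)_{k\ge0}$ an *orbit* if it satisfies Eq. (2) and all $T_lp^k$ are nonzero. We do not require $p^0=M^{-1}r^0$. For CG, Crowder and Wolfe [3] and Powell [13] showed that such a nonstandard start can cause merely linear convergence. Our examples use trajectories generated by an orthogonal map, as do Refs. [6, 11] for other methods on nonquadratic functions.

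We first show that, with extra subdomains, any orbit can be entered from the standard start.

LEMMA 3.1 *Suppose an orbit with three subdomains is given for SPD matrices $A,M$ of order $n$, where $\kappa(M^{-1}A)<\kappa$. Let $L\ge5$. Then there are a matrix $\tilde A$ of order $n+L-3$, a partition into $L$ subdomains and an initial error such that method (1), with $\tilde M=\mathrm{diag}(M,I)$ and the standard start, satisfies the basic assumption and*

$$\|\tilde e^k\|_{\tilde A}=\|e^k\|_A\qquad(k\ge1).$$

*Proof* Choose $g_4,\dots,g_L\in\mathbb R^n$ with sum $Mp^0-Ae^0$ and with $g_l^{\mathrm T}p^k\ne0$ for all $l,k$. This is possible: there are at least two vectors, so only countably many proper affine subspaces of the choices are excluded.

Add unknowns $y_4,\dots,y_L$, each forming its own subdomain. For an eigenvalue $\lambda_0$ of $M^{-1}A$, define the SPD matrix $\tilde A$ by

$$\|(x,y)\|_{\tilde A}^2=\|x\|_A^2+\lambda_0\sum_{l=4}^L(y_l+hg_l^{\mathrm T}x)^2.$$

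For small $h>0$, continuity gives $\kappa(\tilde M^{-1}\tilde A)<\kappa$. The map $Ex=(x,(-hg_l^{\mathrm T}x)_l)$ satisfies $\tilde AEx=(Ax,0)$.

Let $\mathbf 1$ be the vector of ones, and take $\tilde e^0=Ee^0+(0,\mathbf 1/(h\lambda_0))$. Then $\tilde r^0=(Mp^0,\mathbf 1/h)$, so the standard start is $\tilde p^0=(p^0,\mathbf 1/h)$. For $k\ge1$, put $\tilde e^k=Ee^k$ and $\tilde p^k=Ep^k$. Every added component of $\tilde p^k$ is nonzero, so $\tilde{\mathbb P}_k=\mathbb P_k\times\mathbb R^{L-3}$ for all $k\ge0$. Relations (2) for the new sequence now follow from those for the orbit. ■

The next fact is known from covariance extension [2]. We include a short proof.

LEMMA 3.2 *Let $\Gamma=\begin{pmatrix}\Gamma_0&\Gamma_1\\\Gamma_1^{\mathrm T}&\Gamma_0\end{pmatrix}$ be SPD with $2\times2$ blocks. For each large odd $N$, the space $\mathbb R^{2N}$ has a basis $u_k,w_k$, indexed modulo $N$, such that $(u_k,w_k,u_{k+1},w_{k+1})$ has Gram matrix $\Gamma$ for all $k$.*

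*Proof* After a congruence, we may assume $\Gamma_0=I$, and then $\|\Gamma_1\|<1$. With $Z=e^{\mathrm i\theta}\Gamma_1$,

$$I+\sum_{j\ge1}\left(Z^j+(Z^*)^j\right)=(I-Z)^{-1}(I-ZZ^*)(I-Z^*)^{-1}.$$

This is positive definite uniformly in $\theta$, so its truncation to $j\le(N-1)/2$ is also positive definite for large $N$. By the discrete Fourier transform, the symmetric block circulant matrix with blocks $\Gamma_1^j$ in positions $(k,k+j)$, $0\le j\le(N-1)/2$, is SPD. Take a basis with this Gram matrix. ■

THEOREM 3.1 *Let $\kappa>1$, $L\ge5$ and $\varepsilon>0$. There are $A$, $M$, a partition into $L$ subdomains, an initial vector and a number $\rho>\rho_*(\kappa)-\varepsilon$ such that the basic assumption holds and method (1) gives*

$$\|e^{k+1}\|_A=\rho\|e^k\|_A>0\qquad(k\ge1).$$

*Proof* By Lemma 1.3(iii), choose $\kappa_0\in(1,\kappa)$ with $\rho=\rho_*(\kappa_0)>\rho_*(\kappa)-\varepsilon$. Let $q_0,F_0,c,m,t$ be the quantities belonging to $\kappa_0$, and fix $q_1\in(q_0,q)$. By Lemma 3.1, it suffices to construct an orbit with three subdomains, factor $\rho$ and condition number $(1+q_1)/(1-q_1)$.

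*Step 1: one transition.* Take a basis $u,w,u',w'$ of Euclidean $\mathbb R^4$ with Gram matrix

$$\begin{pmatrix}1&c&cm&c^2m\\c&1&m&cm\\cm&m&1&c\\c^2m&cm&c&1\end{pmatrix}.\tag{15}$$

This matrix is SPD, since its leading minors are $1$, $s^2$, $s^2(1-m^2)$ and $s^4(1-m^2)$. The map $R$ that exchanges $u$ with $w'$ and $w$ with $u'$ is an orthogonal involution.

For $|\tau|\le1$, put $\xi=u+\tau w$ and $\eta=w-\tau u$. Then $\|\xi\pm R\xi\|^2=2X_\pm$ and $\|\eta\pm R\eta\|^2=2Y_\pm$, evaluated at $(c,m,\tau)$. Let $K$ act on each eigenplane of $R$ as the reflection that, for $\tau=t$, takes the direction of $\eta\pm R\eta$ to that of $\xi\pm R\xi$. Then $K$ is symmetric and orthogonal, commutes with $R$, and satisfies

$$2(\xi,K\eta)\le\sqrt{X_+Y_+}+\sqrt{X_-Y_-},$$

with equality at $\tau=t$. Hence the polynomial

$$2(1-\tau^2)[q_0(u,Kw)-c]+2q_0\tau[(w,Kw)-(u,Ku)]$$

lies below $F_0(c,m,\tau)$ and touches it at $t$. There $F_0$ and its derivative in $\tau$ vanish, so the polynomial has a double zero. The Wronskian of $1-\tau^2$ and $\tau$ is $1+\tau^2\ne0$. Therefore

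$$q_0(u,Kw)=c,\qquad(u,Ku)=(w,Kw).\tag{16}$$

*Step 2: a periodic sequence.* Form the Gram matrices of $u,w,u',w'$ in the two inner products given by $\frac12(I\pm q_0K/q_1)$. Both are SPD. Each has equal diagonal blocks, by Eq. (16) and $KR=RK$. Lemma 3.2 gives bases $u_k^\pm,w_k^\pm$ with a common period $N$. In $\mathbb R^{4N}$, put

$$u_k=(u_k^+,u_k^-),\qquad w_k=(w_k^+,w_k^-),\qquad G=\mathrm{diag}(q_1I,-q_1I).$$

The vectors $u_k,w_k,Gu_k,Gw_k$ over one period form a basis. Moreover, $(u_k,w_k,u_{k+1},w_{k+1})$ has Gram matrix (15), $(u_k,Gw_k)=c$, and $\chi=(u_k,(I-G)u_k)/s^2>0$ is independent of $k$. Define

$$e^k=\rho^ku_k,\qquad f^k=c\rho^kw_k,\qquad p^k=\chi(e^k-f^k),$$

$$d^k=e^k-e^{k+1},\qquad y^k=p^{k+1}-(I-G)e^{k+1}.$$

By Eq. (15), $p^k$ and $d^k$ are orthogonal to $u_{k+1}$ and $w_{k+1}$. So is $y^k$, by the choice of $\chi$ and $(u_{k+1},Gw_{k+1})=c$. Thus

$$p^k,\ d^k,\ y^k\ \perp\ e^{k+1},\ p^{k+1}.\tag{17}$$

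*Step 3: the subdomains.* Let $k$ run through one period. The vectors $d^k=\rho^k(u_k-\rho u_{k+1})$ span the same space as the $u_k$, because $\rho<1$. Adjoining the $p^k$ supplies the $w_k$, and adjoining the $y^k$ supplies the $Gu_k$. Hence the three groups

$$\{d^k\},\qquad\{y^k\},\qquad\{p^k-d^k-y^k\}\cup\{Gw_k\}$$

together form a basis. Let $Z$ be its matrix. Use it as the coordinate system, with the three groups as subdomains, and put

$$A=Z^{\mathrm T}Z,\qquad M=Z^{\mathrm T}(I-G)^{-1}Z.$$

In these coordinates, the $A$-inner product is the Euclidean product used above, and $M^{-1}A$ represents $I-G$. For every $k\ge0$, the three subdomain parts of $p^k$ are $d^k$, $y^k$ and $p^k-d^k-y^k$, all nonzero. Equation (17) now gives Eq. (2). We have an orbit with $\|e^k\|_A=\rho^k$, as required. ■

## 4 SHARPNESS FOR THE MSD-CG METHOD WITHOUT PRECONDITIONING

The construction above uses the freedom to choose $M$. In this section, we show that the constant $\gamma$ is also optimal for $M=I$, which is the setting of Eq. (3).

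THEOREM 4.1 *Let $L\ge5$ and $\gamma'>\gamma$. For every sufficiently large $\kappa$, there are an SPD matrix $A$ of order $L+8$ with $\kappa(A)\le\kappa$, a partition into $L$ subdomains, an initial vector and a number $\rho\ge1-\gamma'/\kappa$ such that method (1) with $M=I$ satisfies the basic assumption and*

$$\|e^{k+1}\|_A=\rho\|e^k\|_A>0\qquad(k\ge1).$$

*Proof* We construct an orbit of order 11 with three subdomains and then apply Lemma 3.1.

*Step 1: constants.* With $v$ from Eq. (13), put

$$u=\frac1{v+2}\approx0.374,\qquad\beta=1-\frac{2u}v\approx-0.107,\qquad z=-u+\mathrm i\sqrt{1-u^2},$$

$$D=1+2\beta u+\beta^2,\qquad W=\frac{1-v}D,\qquad\Omega_0=u+W(1-\beta)(1+\beta u),$$

$$\sigma_0=\frac{1+v}2,\qquad\Lambda=\frac{2(1+u)}v.$$

We need the identities

$$\sigma_0\Lambda=\gamma,\qquad v(1-\Omega_0)=2\sigma_0W(1-\beta)(u+\beta).\tag{18}$$

After clearing denominators, the first becomes $(2v+3)(v^3+3v^2-v-1)=0$. For the second, $(1-v)(1-\beta)=1-\beta-2u$ gives $D(1-\Omega_0)=(1+\beta)(u+\beta)$. It remains to use

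$$\frac{v(1+\beta)}{1-\beta}=v(v^2+2v-1)=1-v^2.$$

*Step 2: the form of the orbit.* Identify $\mathbb R^{11}$ with $\mathbb C^3\oplus\mathbb C^2\oplus\mathbb R$, with inner product $\mathrm{Re}\,x^*y$. Label the components by the pairs

$$(j,l)=(1,1),(1,2),(1,3);\quad(2,1),(2,3);\quad(3,2).$$

Here $j$ indicates the summand and $l$ the subdomain. All sums below run over these pairs only.

Fix $\varepsilon\in(0,\frac12)$, and let $\tau>0$ be small. In terms of eight real unknowns

$$\beta_3,\ w_{11},\ \alpha_3,\ \Omega,\ w_{32},\ w_{23},\ \nu,\ \sigma,\tag{19}$$

put

$$\rho=1-\sigma\tau^2,\qquad z_1=\rho z,\qquad z_2=\rho e^{\mathrm i\tau},\qquad z_3=\rho,$$

$$\alpha_1=1,\qquad\alpha_2=\frac{\sigma_0(1-\beta)}{1-\varepsilon},\qquad\beta_1=1-\nu\tau^2,\qquad\beta_2=\beta,$$

$$w_{12}=(1-\varepsilon)W,\qquad w_{13}=\varepsilon W,\qquad w_{21}=\Omega/\tau^2.$$

For positive weights $w_{jl}$, define vectors $p_j,r_j,e_j$ in the $j$th summand by

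$$p_{jl}=\sqrt{w_{jl}},\qquad r_{jl}=\left(1-\frac{\beta_l}{z_j}\right)p_{jl},\qquad e_{jl}=\frac{\alpha_lp_{jl}}{1-z_j}.$$

Obtain $p^k,r^k,e^k$ by multiplying the $j$th summand by $z_j^k$. Then

$$e^{k+1}=e^k-\sum_l\alpha_lT_lp^k,\qquad p^{k+1}=r^{k+1}+\sum_l\beta_lT_lp^k.$$

With $\mu=(1-\varepsilon)\tau^2$ and $s_j=r_j-\mu e_j$, define $A=A_1\oplus A_2\oplus A_3$ by

$$A_j=\mu I+\frac{s_js_j^*}{\mathrm{Re}(s_j^*e_j)}\quad(j=1,2),\qquad A_3=\frac{r_3}{e_3}.$$

The blocks are Hermitian, so $A$ is symmetric on $\mathbb R^{11}$. We impose the eight equations

$$\sum_l\alpha_lw_{jl}(\rho^2-\beta_l)=0\qquad(j=1,2),\tag{20}$$

$$\sum_jw_{jl}(\mathrm{Re}\,z_j-\beta_l)=0\qquad(l=1,2,3),\tag{21}$$

$$\sum_j\mathrm{Re}\left[z_jp_{jl}(A_jp_j)_l\right]=0\qquad(l=1,2,3).\tag{22}$$

We have

$$|1-z_j|^2\,\mathrm{Im}(e_j^*r_j)=-\rho^{-2}(\mathrm{Im}\,z_j)\sum_l\alpha_lw_{jl}(\rho^2-\beta_l).$$

So Eq. (20) makes $s_j^*e_j$ real, and hence $Ae^k=r^k$. The left sides of Eqs. (21) and (22) are $\rho^{-2k}(T_lp^k,r^{k+1})$ and $\rho^{-2k}(T_lp^k,Ap^{k+1})$, respectively. Thus a solution with positive weights and positive definite $A$ gives an orbit with factor $\rho$.

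*Step 3: the equations at $\tau=0$.* For positive $\Omega$ and weights, the vectors $\tau p_2$, $r_2$ and $\tau^2e_2$ extend smoothly to $\tau=0$, with values

$$(\sqrt\Omega,0),\qquad(\mathrm i\sqrt\Omega,(1-\beta_3)\sqrt{w_{23}}),\qquad(\mathrm i\sqrt\Omega,0).$$

Hence $\tau^2s_2^*e_2\to\varepsilon\Omega>0$. The matrix $A_2/\tau^2$ therefore extends smoothly, and its first diagonal entry tends to 1. Also $A_3/\tau^2\to\sigma(1-\beta)/\alpha_2$. At $\tau=0$, the summands $j=2,3$ thus contribute $\Omega$ to Eq. (22) for $l=1$, and nothing for $l=2,3$.

At $\tau=0$, denote

$$\Pi=r_1^*p_1=\sum_lw_{1l}(1-\beta_lz),\qquad\Delta=\mathrm{Re}(r_1^*e_1)=\mathrm{Re}\sum_l\alpha_lw_{1l}\frac{1-\beta_lz}{1-z}.$$

Where $\Delta>0$, the summand $j=1$ contributes $w_{1l}\mathrm{Re}[(z-\beta_l)\Pi]/\Delta$ to Eq. (22), and all eight equations extend smoothly to $\tau=0$. After scaling and subtracting the equations (22) for $l=2,3$, they read

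$$
\begin{aligned}
&\text{(a)}\quad(\beta-\beta_3)\,\mathrm{Re}\,\Pi=0,\\
&\text{(b)}\quad\mathrm{Re}[(z-\beta)\Pi]=0,\\
&\text{(c)}\quad\alpha_2w_{12}(1-\beta)+\alpha_3w_{13}(1-\beta_3)=0,\\
&\text{(d)}\quad\Omega+w_{11}\mathrm{Re}[(z-1)\Pi]/\Delta=0,\\
&\text{(e)}\quad w_{32}(1-\beta)=w_{12}(u+\beta),\\
&\text{(f)}\quad w_{23}(1-\beta_3)=w_{13}(u+\beta_3),\\
&\text{(g)}\quad\Omega(\nu-\sigma-\tfrac12)=w_{11}(1+u),\\
&\text{(h)}\quad\Omega(\nu-2\sigma)+\alpha_3w_{23}(1-\beta_3)=0.
\end{aligned}
$$

We solve them in order. Take $\beta_3=\beta$. Then (b) becomes

$$w_{11}(1+u)(1-\beta-2u)=u(1-v),$$

so $w_{11}=1/\Lambda$ and $\mathrm{Re}\,\Pi=v/2+W(1+\beta u)>0$. Equation (c) gives $\alpha_3w_{13}=-\alpha_2w_{12}$, whence $\Delta=w_{11}>0$. Equation (d) gives $\Omega=(1-\beta)\mathrm{Re}\,\Pi=\Omega_0>0$. Equations (e) and (f) give positive $w_{32}$ and $w_{23}$, since $u+\beta>0$. Finally, (g) and (h) determine $\nu$ and $\sigma$. Subtracting them and using Eq. (18), we get

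$$\Omega_0(\sigma-\tfrac12)=\frac v2-\sigma_0W(1-\beta)(u+\beta)=\frac v2\Omega_0,$$

so $\sigma=\sigma_0$.

At this solution, the Jacobian of (a)–(h) with respect to the list (19) is block lower triangular. Its diagonal blocks are

$$-\mathrm{Re}\,\Pi,\quad(1+u)(1-\beta-2u),\quad w_{13}(1-\beta),\quad1,\quad1-\beta,\quad1-\beta,\quad\Omega_0\begin{pmatrix}1&-1\\1&-2\end{pmatrix},$$

all nonsingular. By the implicit function theorem, Eqs. (20)–(22) have a solution for every small $\tau>0$, and it tends to the one just found. In particular, the weights and the denominators in $A_1,A_2$ are positive.

*Step 4: the condition number.* The smallest eigenvalue of both $A_1$ and $A_2$ is $(1-\varepsilon)\tau^2$. Moreover, $A_2=O(\tau^2)$ and $A_3=(1-\varepsilon+o(1))\tau^2$. The largest eigenvalue of $A_1$ tends to

$$\frac{2(1+u)w_{11}+WD}{w_{11}}=\Lambda.$$

Therefore $A$ is SPD, and

$$\kappa(A)=\frac{\Lambda+o(1)}{(1-\varepsilon)\tau^2},\qquad1-\rho=(\sigma_0+o(1))\tau^2.$$

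Choose $\varepsilon$ with $\gamma/(1-2\varepsilon)<\gamma'$, and take $\tau^2=\Lambda/((1-2\varepsilon)\kappa)$. For large $\kappa$, we have $\kappa(A)<\kappa$ and, by Eq. (18), $1-\rho\le\gamma'/\kappa$. Lemma 3.1 preserves $M=I$ and gives a system of order $L+8$. ■

Combining Theorems 2.2, 2.3, 3.1 and 4.1, we obtain the following corollary.

COROLLARY 4.1 *Fix $L\ge5$. Consider the supremum of $\limsup_k\|e^k\|_A^{1/k}$ over all orders, systems, partitions and initial vectors satisfying the basic assumption. If $M$ ranges over SPD matrices, this supremum is $\rho_*(\kappa)$ for every $\kappa>1$. Both in that case and under the restriction $M=I$, it equals*

$$1-\frac\gamma\kappa+o\left(\frac1\kappa\right)\qquad(\kappa\to\infty).$$

## 5 CONCLUSION

The estimate in Ref. [9] gave the MSD-CG method the rate of steepest descent. Under the same assumption, and with no change to the algorithm, we have proved a strictly better rate. For large $\kappa$ and high accuracy, the guaranteed number of steps is multiplied by about $2/\gamma\approx0.587$.

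For $L\ge5$, no further gain in this leading constant is possible. The method need not terminate, and its worst case takes a number of steps per digit proportional to $\kappa$, already for matrices of order 13. These examples are specially constructed, so they do not conflict with the behaviour close to CG observed on diffusion problems in Ref. [9].

Our lower bounds do not cover $2\le L\le4$, and for $M=I$ they determine the rate only to first order in $1/\kappa$. These cases, and the GIPF-CG method with its inexact small systems, remain for further study.
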